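# Sensor Activation in Networked Discrete-Event Systems Without Delay Feasibility: Synthesis, Complexity, and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—An agent that switches the sensors of a discrete-event system over a network cannot tell when its commands take effect. Hou, Weng, and Li handle this by admitting only delay feasible policies, whose observations do not depend on the delays. We show that this restriction can increase the number of active sensors by an unbounded factor, and we solve the problem without it. The setting is theirs: one agent, lossless FIFO channels with bounded delays, and state pairs to be distinguished. For plants with a bounded event rate, we give a complete synthesis algorithm. We prove that deciding whether even one sensor can be left off initially is 3EXPTIME-complete when times are written in binary, and 2EXPTIME-complete when delays are counted in events. Without delays, this question takes polynomial time. The same completeness results hold for meeting a bound on the number of active sensors. The number of states a policy needs can be doubly exponential in the delay bound. Finally, with no bound on the event rate, both problems remain decidable and finite-state policies suffice, but neither problem is primitive recursive.

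**Index Terms**—Discrete-event systems, sensor activation, communication delays, computational complexity.

## I. Introduction

Sensing consumes energy and bandwidth, so an agent monitoring a discrete-event system (DES) should use a sensor only when its task requires it. A rule that selects sensors from past observations is called a sensor activation policy (SAP) [2], [3]. Without delays, the optimization of SAPs is well understood. Minimal transition-based SAPs are computed in [4], and the most permissive observer of [2], [5], [6] represents all SAPs that meet a specification. Much of this theory uses monotonicity: activating more sensors never confuses more states.

In a networked DES, observations and commands are delayed. Supervisory control under such delays is studied in [7]–[9], and SAPs for opacity under delayed observations are designed in [10]. Hou, Weng, and Li [1] introduced sensor activation with both control delays and observation delays. They require an SAP to be *delay feasible*, which means in particular that the delays never affect whether an event is sensed. They prove monotonicity for these SAPs and compute a minimal transition-based one.

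The agent's task, however, is only to distinguish certain states whatever the delays are. It does not need the same observation for all delays. This leaves open how little sensing suffices over a network, and how hard it is to achieve. We answer these questions for the single-agent FIFO model of [1], allowing every deterministic SAP that depends on the received events.

1. For plants with a bounded event rate, as assumed in [1], we synthesize a minimal finite-state SAP within a sensor budget whenever any SAP meets that budget and the specification (Theorem 1).
2. For these plants, two problems are 3EXPTIME-complete when times are binary: whether some sensor can be left off initially, and whether a budget can be met. Both are 2EXPTIME-complete when every event takes one time unit (Theorem 2).
3. There are plants with 50 sensors, control delay bound $N_c$, and $O(\log N_c)$ states in which one sensor can be spared at all times, but only by an SAP with at least $2^{2^{N_c/16}}$ states (Theorem 3).
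4. With no bound on the event rate, both problems are decidable and finite-state SAPs suffice, but the problems are not primitive recursive (Theorem 4).

The lower bounds come from the ages of the commands in transit. The agent knows these commands but not their ages. We show that the ages form a hidden memory that can be read and rewritten, although commands have no effect on the plant.

Several ingredients come from earlier work. The synthesis algorithm combines the most permissive observer and its greedy minimization [6] with estimation over channel contents [8]. The exponential cost of hidden memory in games is due to Reif [11], whose method of secretly checking a computation we use. Storing data in event times is familiar from timed automata [12]. The decidability proof of Theorem 4 uses well-quasi-orders, as Dimitrova and Finkbeiner [13] do for untimed lossy channel games. Tight bounds for games with a constant delay appear in [14], where 3EXPTIME-completeness arises from temporal logic specifications. Our lower bounds need only five state pairs. We know of no earlier bounds of this kind for sensor activation.

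Section II fixes notation. Section III describes the network and shows what delay feasibility excludes. Section IV formulates and solves the synthesis problems, and Section V determines their complexity. Section VI treats unbounded event rates, and Section VII concludes. Proofs are in the Appendix.

## II. Preliminaries

### A. System Model

The plant is a deterministic finite automaton $G=(Q,\Sigma,\delta,q_0)$. The events that have sensors form a nonempty set $\Sigma_o\subseteq\Sigma$. Each transition has a *duration* in $\mathbb N$, called its minimum occurring time in [1]. The *time* of a transition on a path is the total duration up to and including that transition.

The plant has a *bounded event rate* if every cycle has positive duration. It has *unit durations* if all durations are 1, so that delays are counted in events. Observation delays and control delays are bounded by $N_o$ and $N_c$. We write $\varepsilon$ for the empty string and $w|_A$ for the projection of $w$ onto an alphabet $A$.

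### B. Sensor Activation

A *command* is a set $\gamma\subseteq\Sigma_o$ of active sensors. An SAP is any map
$$f:\Sigma_o^*\to2^{\Sigma_o}.$$
The command $f(\varepsilon)$ is in effect at the start, and the agent issues $f(w)$ when it has received $w$. As in [1], the agent uses neither a clock nor acknowledgments. An SAP *has $n$ states* if a Moore machine with $n$ states computes it. We use the same term for strategies in games.

In [1], a policy is instead a map $\Omega$ from plant strings to commands. It is *delay feasible* if two conditions hold.

- **C1:** If $\sigma$ can occur after $s$, every command that can then be in effect agrees with $\Omega(s)$ about $\sigma$.
- **C2:** Strings with the same observation receive the same command.

Our SAPs depend only on observations by definition. We do not impose C1.

## III. Sensor Activation for Networked DESs

### A. Modeling Communication Channels

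Both channels are FIFO, so the agent's reply to an event is determined when that event is sensed. We can therefore represent a message in either channel by this reply and an age.

**Definition 1 (Configuration).** A configuration is a tuple $x=(q,\gamma,\theta_c,\theta_o)$. Here $q$ is the plant state and $\gamma$ is the command in effect. The queues $\theta_c$ and $\theta_o$ contain pairs (command, age), with ages in $[0,N_c]$ and $[0,N_o]$, respectively. In each queue, ages are nonincreasing from head to tail.

There are three kinds of moves.

1. *Delivery.* The head $(\gamma',n)$ of $\theta_o$ is removed, and $(\gamma',0)$ is appended to $\theta_c$.
2. *Execution.* The head of $\theta_c$ is removed, and its command replaces $\gamma$.
3. *Occurrence of $\sigma$.* The plant moves to $\delta(q,\sigma)$, and the duration of this transition is added to all ages. The move is allowed only if the ages stay within their bounds. If $\sigma\in\gamma$, the occurrence is *sensed*, and a pair $(\gamma',0)$ is then appended to $\theta_o$.

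Moves other than sensed occurrences are *silent*. A *run of $f$* starts at $(q_0,f(\varepsilon),\varepsilon,\varepsilon)$. At each sensed occurrence it uses $\gamma'=f(w)$, where $w$ is the string sensed so far, including that occurrence.

Let $E_f(w)$ be the set of plant states in which runs of $f$ with sensed string $w$ end. Let $\mathcal T_{spec}\subseteq Q\times Q$ be the pairs to be distinguished. Following [1, Sec. IV-C], let $R(q)$ be the set of states reachable from $q$ in at most $N_o$ transitions, and put
$$\mathcal T^*=\{(q,q'):(R(q)\times R(q'))\cap\mathcal T_{spec}\ne\emptyset\}.$$
Thus $\mathcal T^*=\mathcal T_{spec}$ when $N_o=0$.

**Definition 2 (Validity).** A set $E\subseteq Q$ is *safe* if $(E\times E)\cap\mathcal T^*=\emptyset$. An SAP $f$ is *valid* if $E_f(w)$ is safe for every $w$.

**Remark 1.** The communication automaton of [1] also transports unsensed events, which repeat the preceding command. Such messages can be forwarded as soon as they reach the head of a queue. They then neither constrain the run nor change the command in effect, so we omit them. For delay feasible policies, validity is the specification requirement of [1].

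When $N_o=0$, runs have a simple description. Take a path of $G$ from $q_0$ and designate some of its $\Sigma_o$-events. Let these be $w_1,\dots,w_n$, at times $T_1,\dots,T_n$, and put $T_{n+1}=\infty$. An assignment of indices in $[0,n]$ to some events of the path is a *schedule* if:

- the indices are nondecreasing along the path;
- an event with index $i$ comes after $w_i$ if $i\ge1$, and its time is at most $T_{i+1}+N_c$.

**Lemma 1.** *Let $N_o=0$. Every schedule extends to all events of the path. Some run of $f$ along the path senses exactly the designated events if and only if there is a schedule of all its $\Sigma_o$-events in which an event with index $i$ belongs to $f(w_1\cdots w_i)$ exactly when it is designated.*

*Proof.* See Appendix A. ∎

### B. Beyond Delay Feasibility

The first example shows that C1 can be arbitrarily expensive.

**Example 1.** Let $a$ move the plant around a cycle of states $1,\dots,n$, starting at 1. Each of these states has self-loops $b_1,\dots,b_n$. From state $i$ there is also a path
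$$i\xrightarrow{u}\cdot\xrightarrow{e}x_i\xrightarrow{b_i}y_i.$$
The event $u$ is unobservable and has duration 2. All other events are observable and have duration 1. Let $N_o=0$, $N_c=1$, and $\mathcal T_{spec}=\{(x_i,y_i):1\le i\le n\}$.

The SAP that counts occurrences of $a$ and issues $\{a,e,b_i\}$ at position $i$ of the cycle is valid, since all pending commands are executed before $u$ completes. It uses three sensors.

Now let $\Omega$ be valid and delay feasible. Validity gives $b_i\in\Omega(a^{i-1}ue)$. By C1 and then C2, $b_i\in\Omega(a^{i-1}u)=\Omega(a^{i-1})$. On the cycle, $b_i$ can follow any event before the next command arrives, so C1 forbids changing its status there. Hence $\Omega$ keeps all of $b_1,\dots,b_n$ active as long as the plant stays on the cycle.

The second example shows that monotonicity fails without C1.

**Example 2.** Consider the plant
$$0\xrightarrow{a}1,\qquad1\xrightarrow{u}2\xrightarrow{b}3,\qquad1\xrightarrow{b}4\xrightarrow{c}5.$$
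The event $u$ is unobservable and has duration 3. The others are observable and have duration 1. Let $N_o=0$, $N_c=2$, and $\mathcal T_{spec}=\{(3,5)\}$.

Put $f(\varepsilon)=\{a,b\}$ and $f(w)=\{c\}$ otherwise. The sensed string is $a$ at state 3, and it is $ab$, $abc$, or $ac$ at state 5. Thus $f$ is valid. If every command after the first is enlarged to $\Sigma_o$, both states can be reached with sensed string $ab$. The larger SAP is invalid.

## IV. Minimal Sensor Activation Policy

### A. Problem Formulation

An instance consists of $G$ with its durations, $\Sigma_o$, $N_o$, $N_c$, and $\mathcal T_{spec}$.

**Problem 1 (Deactivation).** Is there a valid SAP with $f(\varepsilon)\ne\Sigma_o$?

**Problem 2 (Sensor Budget).** Given also $k\in\mathbb N$, is there a valid SAP with $|f(w)|\le k$ for all $w$?

Problem 1 is the first test made by a procedure that minimizes commands in the order they are issued. Problem 2 determines the least possible peak number of active sensors.

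**Remark 2.** Without delays, Problem 1 takes polynomial time. By monotonicity [4], it suffices to test, for each $\sigma\in\Sigma_o$, the two-state SAP that omits $\sigma$ until the first observation and then activates everything. Each test is a reachability check on two copies of the plant. Example 2 shows why this argument fails under delays.

To treat both problems together, fix nonempty families of commands $\Gamma_0$ and $\Gamma$ with polynomial-time membership tests. Call $f$ *admissible* if $f(\varepsilon)\in\Gamma_0$ and $f(w)\in\Gamma$ for $w\ne\varepsilon$.

A valid admissible $f$ is *minimal* if no valid admissible $f'$ satisfies $f'(w)\subseteq f(w)$ on all strings that can be sensed under both, with strict inclusion on at least one.

### B. Solutions

An *information state* is a finite set of configurations closed under silent moves. It is *safe* if its plant states form a safe set. Silent moves create no messages, so the closure of a finite set is finite.

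Let $I_\gamma$ be the closure of $\{(q_0,\gamma,\varepsilon,\varepsilon)\}$. Let $\mathrm{Post}(I,\sigma,\gamma)$ be the closure of the set obtained from $I$ by sensed occurrences of $\sigma$ that append $(\gamma,0)$. Let $W$ be the largest family of safe information states such that
$$(\forall I\in W)(\forall\sigma\in\Sigma_o)(\exists\gamma\in\Gamma)\quad\mathrm{Post}(I,\sigma,\gamma)\in W.\tag{1}$$

**Proposition 1.** *For any plant, a valid admissible SAP exists if and only if $I_\gamma\in W$ for some $\gamma\in\Gamma_0$.*

*Proof.* See Appendix B. ∎

**Algorithm 1: Calculating a minimal SAP**

1. Generate the information states reachable by $\mathrm{Post}$ from the states $I_\gamma$, $\gamma\in\Gamma_0$.
2. Delete the unsafe ones. Then delete states violating (1) until none is left to delete.
3. If no $I_\gamma$ with $\gamma\in\Gamma_0$ remains, report failure. Otherwise start with an inclusion-minimal such $\gamma$.
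4. In state $I$, answer $\sigma$ with an inclusion-minimal $\gamma\in\Gamma$ for which $\mathrm{Post}(I,\sigma,\gamma)$ remains, and move to that state.

**Theorem 1.** *Suppose $G$ has a bounded event rate. Algorithm 1 returns a minimal valid admissible SAP whenever a valid admissible SAP exists, and reports failure otherwise. The number of states of its output is at most*
$$2^{|Q|\,2^{O(|\Sigma_o|\Lambda)}},\qquad\Lambda=(N_o+N_c+1)|Q|.\tag{2}$$
*Its running time is polynomial in (2) and the input size. If all durations are positive, one may take $\Lambda=N_o+N_c+1$.*

*Proof.* See Appendix B. ∎

## V. Complexity

We now show that the growth in (2) cannot be avoided. We first embed a game with a delay line in sensor activation, and then use the delay line to store a long counter.

### A. Probe Games

**Definition 3 (Probe Automaton).** A probe automaton $H$ is a nondeterministic finite automaton with a set of initial states and a state $\mathit{bad}$ without outgoing transitions. Its alphabet is the disjoint union of nonempty sets $A,C_0,C_1$ and $\{\tau,\varphi\}$. Transitions labeled in $C=C_0\cup C_1$ are *probes*. The automaton has two parameters, $N\ge|C|$ and $\eta\in\{0,1\}$. A $\varphi$-transition has duration $N+1$, and every other transition has duration $\eta$.

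A *strategy* is a map $\pi:A^*\to C$ with $\pi(w)\in C_{|w|\bmod2}$. Consider a path from an initial state whose $A$-labels are $a_1,\dots,a_n$, at times $T_1,\dots,T_n$. Put $T_{n+1}=\infty$. The path is *$\pi$-consistent* if its probes can be given indices in $[0,n]$ such that:

- **P1:** The indices are nondecreasing.
- **P2:** A probe with index $i$ comes after $a_i$ if $i\ge1$, and its time is at most $T_{i+1}+N$.
- **P3:** A probe with index $i$ has label $\pi(a_1\cdots a_i)$.

The strategy *wins* if no $\pi$-consistent path reaches $\mathit{bad}$. Condition P2 implies the following fact.

**(F)** A probe directly after a $\varphi$-transition has index equal to the number of preceding $A$-labels.

Intuitively, $\pi(w)$ is the one sensor that the agent turns off. A consistent path is one whose probes can all go unsensed.

**Proposition 2.** *From $H$ one can construct in polynomial time an instance with $\Sigma_o=A\cup C$, $N_o=0$, $N_c=2N$, five specification pairs, and $O(|H|+|A||C|^2)$ states, such that:*

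*(a) If $\pi$ wins, then $f(w)=\Sigma_o\setminus\{\pi(w|_A)\}$ is valid.*

*(b) Every valid $f$ with $f(\varepsilon)\ne\Sigma_o$ yields a winning strategy, which has $n$ states if $f$ does.*

*Here $|H|$ counts states and transitions. If $\eta=1$, all durations are positive, and they can be made equal to 1 at the cost of a factor $O(N)$ in size.*

*Proof.* See Appendix C. ∎

Part (b) assumes no budget. The construction uses the effect in Example 2 to force an agent that starts with a sensor off to keep some sensor off after every observation in $A^*$.

### B. Storing a Counter in the Channel

A *counter automaton* $\mathcal N$ over $A\times D$ has finitely many states, an initial state, final states, and transitions $(s,a,d,\iota,o,s')$ with $\iota,o\in\{0,1\}$. Given a modulus $B$, it keeps a value in $[0,B-1]$, initially 0. The displayed transition reads $(a,d)$, leads from $s$ to $s'$, and can change the value from $v$ to $v'$ if
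$$v+\iota=v'+oB.$$
Thus $\iota$ is the increment and $o$ signals overflow. If the first increments are made at positions $i+1,i+2,\dots$, the first overflow identifies position $i+B$.

A strategy $\rho:A^+\to D$ *wins the counter game* $(\mathcal N,B)$ if $\mathcal N$ accepts no nonempty word of the form
$$(e_1,\rho(e_1))\,(e_2,\rho(e_1e_2))\cdots(e_k,\rho(e_1\cdots e_k)).$$

**Proposition 3.** *Let $\ell\ge1$ and $m=\ell2^\ell$, with $4m-2\ge8(|A|+1)|D|$. In time polynomial in $\ell$ and the size of $\mathcal N$, one can construct a probe automaton with*
$$\eta=1,\qquad N=4m-2,\qquad|C|=8(|A|+1)|D|$$
*that has a winning strategy if and only if $(\mathcal N,2^{m/2})$ does. For fixed $\mathcal N$, its size is $O(\ell)$. An $n$-state winning strategy for it yields an $(n+1)$-state winning strategy for the counter game.*

*Proof.* See Appendix D. ∎

The idea is to write a bit by producing a visible event early or late. A probe about $m$ visible events later can be late, and still meet its deadline, only if that event was late. This gives a one-sided test of the bit. Storing each bit with its complement makes the test exact. A final check rules out paths on which the channel has skipped a command.

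### C. Main Results

**Theorem 2.** *For plants with a bounded event rate, Problems 1 and 2 are:*

*(a) 3EXPTIME-complete if durations and delay bounds are written in binary;*

*(b) 2EXPTIME-complete if the delay bounds are written in unary, and also if the plant has unit durations.*

*Hardness holds under polynomial-time reductions, even with $N_o=0$, positive durations, five specification pairs, and $k=|\Sigma_o|-1$.*

*Proof.* See Appendix E. ∎

**Theorem 3.** *For every $\ell\ge3$, there is an instance with 50 sensors, positive durations, $N_o=0$, $N_c=8\ell2^\ell-4$, and $O(\log N_c)$ plant states such that:*

*(a) some valid SAP always uses 49 sensors;*

*(b) every valid SAP with $f(\varepsilon)\ne\Sigma_o$ needs at least $2^{2^{N_c/16}}$ states.*

*The same holds with unit durations and $O(N_c\log N_c)$ plant states.*

*Proof.* See Appendix F. ∎

**Remark 3.** On these instances, (2) is $2^{2^{O(N_c)}}$, so the memory bound is tight up to the constant in the top exponent. The bound also applies to online methods: an agent that spares a sensor from the start must store $2^{\Omega(N_c)}$ bits in the worst case.

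## VI. Extension

Some events may have no known positive lower bound on their duration. We therefore allow cycles of duration zero. Arbitrarily many messages can then be in transit, and Algorithm 1 need not terminate.

Comparing the queues directly by the subword order does not help, because an extra message can overwrite a command too soon. The remedy is to pair each command with the age of the message that will *replace* it.

Let $\gamma_0$ be in effect in a configuration $x$. Let $\gamma_1,\dots,\gamma_k$ be the commands in $\theta_c$ followed by those in $\theta_o$, and let $\nu_j$ record the channel and age of the $j$th message. Define
$$\langle x\rangle=(\gamma_0,\nu_1)(\gamma_1,\nu_2)\cdots(\gamma_{k-1},\nu_k)(\gamma_k,\infty).$$
Write $x\preceq x'$ if the plant states agree and $\langle x\rangle$ is a scattered subword of $\langle x'\rangle$.

**Lemma 2.** *Suppose $x\preceq x'$ and one move leads from $x$ to $y$. Then $x'$ can reach some $y'\succeq y$ by deliveries and executions, followed by the same occurrence if the move was an occurrence. The two occurrences are either both silent or both sensed with the same appended command.*

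*Proof.* See Appendix G. ∎

**Theorem 4.** *If cycles of duration zero are allowed, Problems 1 and 2 are decidable, and every positive instance has a computable finite-state solution. Both problems are hard for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$, even with $N_o=0$. In particular, neither is primitive recursive.*

*Proof.* See Appendix H. ∎

## VII. Conclusion

We have solved single-agent sensor activation over bounded-delay FIFO channels without requiring delay feasibility. Removing that requirement can save an unbounded factor in active sensors. For bounded event rates, the deactivation and budget problems are 3EXPTIME-complete with binary times and 2EXPTIME-complete with unit durations. Consequently, every method that runs in singly exponential time must fail on some instances, and a restriction such as delay feasibility is needed for efficiency.

Two questions remain. We have no upper bound matching the hardness in Theorem 4. Also, our lower bounds concern the two stated problems, and do not determine the cost of finding an arbitrary inclusion-minimal SAP when no budget is imposed.

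## Appendix

### A. Proof of Lemma 1

We first extend a given schedule. For an event at time $t$, let $i'$ be the least $i\ge0$ with $t\le T_{i+1}+N_c$. If $i'\ge1$, then $t>T_{i'}$, so the event comes after $w_{i'}$. Let $i''$ be the last assigned index at or before the event, or 0 if there is none. Both numbers are nondecreasing along the path. Hence $\max(i',i'')$ defines a schedule, and it agrees with the given one.

Given a run, index each event by the number $i$ of executions before it. The command in effect is $f(w_1\cdots w_i)$, and the event comes after $w_i$. Suppose it also comes after $w_{i+1}$, and let $t$ be its time. The message of $w_{i+1}$ is then still in transit. Since $N_o=0$, that message spends no time in $\theta_o$, so its age is $t-T_{i+1}\le N_c$. If the event does not come after $w_{i+1}$, then $t\le T_{i+1}$. Thus the indices form the required schedule.

Conversely, extend the schedule to all events. Deliver every message at once, and before an event with index $i$, execute the commands up to number $i$. The oldest remaining message, if any, is that of $w_{i+1}$. Its age stays at most $N_c$, so the occurrence is allowed. By induction along the path, exactly the designated events are sensed. ∎

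### B. Proofs of Proposition 1 and Theorem 1

For an SAP $f$, put
$$I_f(\varepsilon)=I_{f(\varepsilon)},\qquad I_f(w\sigma)=\mathrm{Post}(I_f(w),\sigma,f(w\sigma)).$$
By induction, $I_f(w)$ is the set of final configurations of the runs with sensed string $w$. If $f$ is valid and admissible, these sets are safe and their family satisfies (1). They therefore all belong to $W$. Conversely, if $I_\gamma\in W$ with $\gamma\in\Gamma_0$, choosing commands by (1) keeps every $I_f(w)$ in $W$. This proves Proposition 1, and shows that the output of Algorithm 1 is valid and admissible.

Suppose $f'$ contradicts the minimality of the output $f$. Let $w$ be a shortest string that can be sensed under both and has $f'(w)\subsetneq f(w)$. The two SAPs agree on all proper prefixes of $w$. Since $I_{f'}(w)\in W$, the command $f'(w)$ was available when the algorithm chose $f(w)$. This contradicts that choice.

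For the size bound, let $\bar N=N_o+N_c$. A message remains in transit for at most $\bar N$ time units. A path of duration at most $\bar N$ has at most $\bar N$ transitions of positive duration. Each stretch of zero-duration transitions has length less than $|Q|$. The path therefore has fewer than $\Lambda$ transitions, and at most $\Lambda$ messages are in transit. With positive durations, this holds for $\Lambda=\bar N+1$.

Ages are ordered within each queue. The channels and ages of all messages are thus determined by a multiset of size at most $\Lambda$ over $\bar N+2$ values. There are at most $2^{\Lambda+\bar N+2}$ such multisets. Hence at most
$$K=|Q|\,2^{|\Sigma_o|(\Lambda+1)+\Lambda+\bar N+2}$$
configurations occur. There are at most $2^K$ information states, and the output machine stores one of them and its latest command. All steps take time polynomial in $2^K$ and the input size. This gives (2). ∎

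### C. Proof of Proposition 2

*Construction.* Let $\lambda_b$ list the letters of $C_b$ once each. Add to $H$ the states $r_0,r_1,y_0,y_1,z_0,z_1$, with $r_0$ initial. For $b\in\{0,1\}$, $a\in A$, and $c\in C_{1-b}$, add the following paths, with fresh intermediate states:
$$r_b\xrightarrow{a}r_{1-b},\qquad r_b\xrightarrow{\varphi c}\mathit{bad},\qquad r_b\xrightarrow{\varphi\lambda_b}y_b,\qquad r_{1-b}\xrightarrow{\varphi a\lambda_bc}z_b.$$

To obtain a deterministic plant, split every transition into two, each with the original duration. The first carries a fresh unobservable event and the second carries the original label. Connect a new state $q_0$ to the initial states by fresh unobservable events of duration 1. The events $\tau$ and $\varphi$ are unobservable. All time differences between original labels are doubled, which matches $N_c=2N$. Put
$$\mathcal T_{spec}=\{(r_0,r_1),(\mathit{bad},r_0),(\mathit{bad},r_1),(y_0,z_0),(y_1,z_1)\}.$$

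If $\eta=1$, every transition of duration other than 1 is unobservable and has duration $N+1$. Replacing it by a chain of unit transitions preserves the times of all $\Sigma_o$-events. By Lemma 1, this preserves validity.

*(a)* Every command contains $A$. A run ending at $r_b$ therefore has a sensed string in $A^*$ whose length has parity $b$. This separates $r_0$ from $r_1$.

Suppose a run reaches $\mathit{bad}$ with a sensed string $w\in A^*$. No probe was sensed, so its path is $\pi$-consistent by Lemma 1. The path is not in $H$, because $\pi$ wins. Nor can it end with $r_b\xrightarrow{\varphi c}\mathit{bad}$, because (F) would give $c=\pi(w)\in C_b$. Thus $\mathit{bad}$ is separated from $r_0$ and $r_1$.

It remains to separate $y_b$ from $z_b$. By the end of a $\varphi$-transition, all earlier commands have been executed. Also, sensed letters of $C$ only cause the latest command to be repeated.

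On the way to $y_b$, a single command $f(w)$ with $\pi(w)\in C_b$ is therefore in effect throughout $\lambda_b$. The sensed string lacks a letter of $C_b$ and contains no letter of $C_{1-b}$.

On the way to $z_b$, the command is $f(w')$ up to some point and $f(w'a)$ afterward, where $|w'|$ has parity $1-b$. The first contains $C_b$, and the second contains $C_{1-b}$. If a letter of $\lambda_b$ is missed, the second command is already in effect, so the final $c$ is sensed. The sensed string thus contains all of $C_b$ or a letter of $C_{1-b}$. Hence $f$ is valid.

*(b)* We prove by induction on $w\in A^*$, with $b=|w|\bmod2$, that
$$A\cup C_{1-b}\subseteq f(w)\qquad\text{and}\qquad C_b\not\subseteq f(w).\tag{3}$$
By the induction hypothesis, executing every command at once gives a run to $r_b$ with sensed string $w$ and with $f(w)$ in effect. If $f(w)$ omitted a letter of $A$, then $r_{1-b}\in E_f(w)$. If it omitted a letter of $C_{1-b}$, then $\mathit{bad}\in E_f(w)$. Both contradict validity, so the first part of (3) holds.

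For $w=\varepsilon$, the second part follows from $f(\varepsilon)\ne\Sigma_o$. Let $w=w'a$, and suppose $C_b\subseteq f(w)$. By induction, there is $c\in C_{1-b}\setminus f(w')$, and $A\cup C_b\subseteq f(w')$. Consider two runs.

- Follow $w\varphi\lambda_b$ to $y_b$, keeping $f(w)$ in effect during $\lambda_b$.
- Follow $w'\varphi a\lambda_bc$ to $z_b$, keeping $f(w')$ in effect during $a\lambda_bc$.

In both, the postponed commands wait at most $2|C|\le N_c$ time units. Both sense $w\lambda_b$, contradicting validity. This proves (3).

Fix an order on $C$, and let $\pi(w)$ be the first letter of $C\setminus f(w)$. By (3), $\pi$ is a strategy. It is a function of the output of $f$, so it needs no additional states.

Suppose a $\pi$-consistent path of $H$ with $A$-labels $w$ reaches $\mathit{bad}$. Designate its $A$-events and extend the probe indices to a full schedule. Lemma 1 and (3) give $\mathit{bad}\in E_f(w)$. Since also $r_{|w|\bmod2}\in E_f(w)$, this contradicts validity. Hence $\pi$ wins. ∎

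### D. Proof of Proposition 3

Note that $m$ is even. Let $\kappa_0\kappa_1\cdots$ be the periodic sequence listing $0,1,\dots,2^\ell-1$ in blocks of $\ell$ bits, least significant bit first. Let $\mu_j=1$ if $j\equiv-1\pmod m$, and $\mu_j=0$ otherwise. Put
$$C_b=\{b\}\times\{0,1\}\times\{0,1\}\times(A\cup\{\bot\})\times D.$$
A letter is *marked* if its third component is 1. With $a_0=\bot$, call $\pi$ *well formed* if every value has the form
$$\pi(a_1\cdots a_j)=(j\bmod2,\ \kappa_j,\ \mu_j,\ a_j,\ d_j),\qquad d_j\in D.$$
The automaton consists of a checker and a simulator, which share only $\mathit{bad}$.

*The checker.* Its paths have labels $c_0\,a_1\varphi c_1\,a_2\varphi c_2\cdots$. By (F), such a path is $\pi$-consistent exactly when $c_j=\pi(a_1\cdots a_j)$ for every $j$.

Let $\xi_j=1$ if all bits before $\kappa_j$ in its block are 1, and $\xi_j=0$ otherwise. The sequences $\kappa$ and $\mu$ are determined by three rules:

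- $\kappa_j=0$ for $j<\ell$;
- $\kappa_{j+\ell}=\kappa_j\oplus\xi_j$;
- $\mu_j=1$ exactly when $j$ ends a block and $\kappa_j=\xi_j=1$.

The checker tests these rules on the probed letters. It tracks $j\bmod\ell$, $\xi_j$, and whether $j<\ell$. For the second rule it guesses $j$, keeps only the expected bit, and counts $\ell$ further positions. It also compares the fourth component with $a_j$. It enters $\mathit{bad}$ on any violation.

For fixed alphabets, the checker has size $O(\ell)$. It has a $\pi$-consistent path to $\mathit{bad}$ if and only if $\pi$ is not well formed.

*The simulator.* Its paths are divided into slots $j=0,1,\dots$, each of four transitions.

The first two labels of slot $j$ are $c\tau$ or $\tau c$ with $c\in C$, and we put $\alpha_j=0$ or $1$, respectively. In an *idle* slot they are $\tau\tau$ instead. The last two labels are $a_{j+1}\tau$ or $\tau a_{j+1}$, with $a_{j+1}\in A$ arbitrary, and we put $\beta_j=0$ or $1$, respectively. Thus the probe has time $4j+1+\alpha_j$, and $T_{j+1}=4j+3+\beta_j$.

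Slots $2h$ and $2h+1$ form a *cell*. The cell *reads* $u$ if $(\alpha_{2h},\alpha_{2h+1})=(u,1-u)$. It *writes* $u$ if $(\beta_{2h},\beta_{2h+1})=(u,1-u)$. The finite control enforces the following rules.

- **S1:** The path begins with any number of idle cells, each writing 0. Every later slot $j$ has a probe from $C_{j\bmod2}$. The first probe has fourth component $\bot$.
- **S2:** The later cells are grouped into rounds. A round ends at the first cell whose second probe is marked. At the start of a round, the simulator guesses $\iota$ and sets a carry bit $o$ to $\iota$. Each cell reads a guessed bit $u$, writes $u\oplus o$, and replaces $o$ by $u\wedge o$.
- **S3:** The simulator stores a state $s$ of $\mathcal N$, starting with the initial state. Let $(a,d)$ be the last two components of the probe ending a round, and let $o$ be the final carry. The simulator must choose a transition $(s,a,d,\iota,o,s')$ and store $s'$.
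- **S4:** If $s'$ is final, the simulator may abandon the slot directly after this probe. It then takes any probe from $C_0$, a $\varphi$-transition, and any marked probe, and enters $\mathit{bad}$.

The simulator has size polynomial in that of $\mathcal N$ and does not depend on $\ell$.

*Claim.* For a well-formed $\pi$, the simulator has a $\pi$-consistent path to $\mathit{bad}$ if and only if, for some $k\ge1$ and some $a_1\cdots a_{km-1}$, the automaton $\mathcal N$ with modulus $B=2^{m/2}$ accepts
$$(a_{m-1},d_{m-1})(a_{2m-1},d_{2m-1})\cdots(a_{km-1},d_{km-1}).\tag{4}$$

Take such a path. Let $m'$ be its first nonidle slot, $J$ its last slot, and $i_j\le j$ the index of the probe of slot $j$. Consecutive probes lie in different sets $C_b$, so their indices strictly increase. The *lag* $j-i_j$ is therefore nonincreasing.

If $i_j<j$, the deadline in P2 reads
$$4(j-i_j-m)\le\beta_{i_j}-\alpha_j.\tag{5}$$
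Hence every lag is at most $m$.

By (F), the last probe of S4 has index $J$. Both it and the probe of slot $J$ are marked, so $J\equiv i_J\equiv-1\pmod m$. The probe between them has an even index, whereas $i_J$ is odd. Thus $J>i_J$, and so $J-i_J\ge m$.

It follows that **every lag equals $m$**. The first probe contains $\bot$ and so has index 0, which gives $m'=m$. Round $k$ therefore occupies slots $km,\dots,(k+1)m-1$ and ends with the probe of index $km-1$.

Inequality (5) now says $\alpha_j\le\beta_{j-m}$. If a cell reads $u$ and the cell $m$ slots earlier wrote $u'$, then $u\le u'$ and $1-u\le1-u'$. Hence $u=u'$.

Each round thus reads exactly the $m/2$ bits written in the preceding $m$ slots, and these bits are initially zero. By S2, it adds $\iota$ modulo $B$, and its final carry is the overflow. By S3 and S4, $\mathcal N$ accepts (4).

Conversely, suppose $\mathcal N$ accepts (4). Extend $a_1\cdots a_{km-1}$ by $m$ arbitrary letters. Use $m$ idle slots, give the probe of slot $j$ the index $j-m$, guess the stored bits correctly, and follow the accepting computation. Then (5) holds with equality. In S4, with $J=(k+1)m-1$, use the indices $J-m+1$ and $J$. The first of these probes is at most $4m-4$ time units after $a_{J-m+2}$, and the second has no deadline. The path is $\pi$-consistent, which proves the claim.

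*Strategies.* If $\rho$ wins the counter game, take a well-formed $\pi$ with
$$d_{km-1}=\rho(a_{m-1}a_{2m-1}\cdots a_{km-1}).$$
Neither the checker nor the simulator has a $\pi$-consistent path to $\mathit{bad}$, so $\pi$ wins.

If $\pi$ wins, it is well formed. Let $\rho(e_1\cdots e_k)$ be the last component of $\pi(e_1^{m-1}e_2^m\cdots e_k^m)$. By the claim, $\rho$ wins. A machine for $\pi$ computes $\rho$ by reading a block per step, with one new initial state for the shorter first block. ∎

### E. Proof of Theorem 2

*Upper bounds.* The bound (2) is triply exponential in the input size for binary delay bounds, and doubly exponential for unary ones.

Now suppose the durations are 1 and the bounds are binary. If $\max(N_o,N_c)<|Q|^2$, then (2) is again doubly exponential. Otherwise, we claim that whenever $f$ is valid, so is the constant SAP $\gamma=f(\varepsilon)$.

If the constant SAP is invalid, two strings with the same projection onto $\gamma$ reach a pair in $\mathcal T^*$. A shortest path in the product of two copies of $G$, synchronized on $\gamma$, gives such strings of length less than $|Q|^2$. Along both, all messages can be held in the channel with the larger bound. Then $\gamma$ stays in effect, and $f$ is invalid too. It therefore suffices to test all constant SAPs on this product, which takes exponential time.

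*Lower bounds.* By [15], $\mathrm{ASPACE}(S)=\mathrm{DTIME}(2^{O(S)})$ for $S(n)\ge\log n$. A language in 2EXPTIME or 3EXPTIME is thus decided by an alternating Turing machine in space $S=2^{p(n)}$ or $S=2^{2^{p(n)}}$, respectively, for a polynomial $p$. We may assume that all branches halt.

Given an input, build it into the finite control. This gives a machine $M$ of polynomial size that starts on a blank tape. Normalize $M$ so that each nonhalting state either makes a deterministic move, or branches existentially or universally to two states without writing or moving. A halting configuration is regarded as its own successor.

Let $B\ge S+2$. Encode a configuration by $B$ symbols from an alphabet $D$, where each symbol gives a tape letter and, at the head, the state. The head starts in cell 2 and never visits cells 1 and $B$. Let $A=\{0,1\}$.

For three adjacent symbols and $e\in A$, let $\mathrm{Next}(d^-,d,d^+,e)$ be the set of allowed next contents of the middle cell:

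- If $d$ carries an existential state, it contains both choices.
- If $d$ carries a universal state, it contains only choice number $e$.
- If $d$ carries a rejecting state, it is empty.
- Otherwise it contains the unique symbol prescribed by $M$.

Triples with more than one head are irrelevant and are given the empty set.

Construct a counter automaton $\mathcal N$ that reads $(e_1,d_1)(e_2,d_2)\cdots$ and accepts on finding a violation of either of these conditions:

1. $d_2$ is the initial head symbol, and $d_1,d_3,\dots,d_{B+1}$ are blank.
2. $d_{i+B}\in\mathrm{Next}(d_{i-1},d_i,d_{i+1},e_{i+B})$ for all $i\ge2$.

For the first, it increments from position 2 until overflow. For the second, it guesses $i$, stores three symbols, and increments from position $i+1$ until overflow. Its size is polynomial in that of $M$ and independent of $B$.

If $M$ accepts, a strategy wins by writing configurations along an accepting computation tree. This can be done letter by letter, because a branching choice affects only the head cell.

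If $M$ rejects, consider any strategy. As long as it obeys conditions 1 and 2, it writes successive configurations. After a universal configuration, let the input bits of the next block all select a successor from which $M$ rejects. After an existential configuration, $M$ rejects from both successors. A rejecting state is eventually written, and condition 2 then fails. Hence $(\mathcal N,B)$ has a winning strategy exactly when $M$ accepts.

Choose the least $\ell$ such that $m=\ell2^\ell$ satisfies $2^{m/2}\ge S+2$ and $4m-2\ge24|D|$. Apply Propositions 3 and 2. If $M$ accepts, the resulting instance has a valid SAP that always uses $|\Sigma_o|-1$ sensors. If $M$ rejects, every valid SAP starts with all sensors active. This is a reduction to both problems.

If $S=2^{2^{p(n)}}$, then $\ell$ is polynomial in $n$, and all times have $O(\ell)$ bits. This proves (a). If $S=2^{p(n)}$, then $m$ is polynomial in $n$. The version with unit durations and unary bounds then has polynomial size, which proves (b). ∎

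### F. Proof of Theorem 3

Let $A=D=\{0,1\}$. Let $\mathcal N$ be the fixed counter automaton that guesses $i$, stores $e_i$, and accepts if $d_{i+B}\ne e_i$. A strategy wins exactly when it repeats its input $B$ positions later, so a winning strategy exists.

Every winning strategy needs $2^B$ states. Indeed, two input words of length $B$ that differ at position $i$ require different outputs after $i$ further letters. They must therefore lead to different states.

For $\ell\ge3$ we have $m\ge24$, so $4m-2\ge48=|C|$. Propositions 3 and 2 give an instance with $|\Sigma_o|=50$, $N_c=8m-4$, and $O(\ell)$ states, and they give (a).

A valid $n$-state SAP with $f(\varepsilon)\ne\Sigma_o$ yields a winning strategy with $n+1$ states. Hence $n\ge2^B-1\ge2^{B-1}$. Since $B=2^{m/2}=2^{1/4}\,2^{N_c/16}$ and $B\ge2^{12}$, we have $B-1\ge2^{N_c/16}$. This proves (b). The last sentence of Proposition 2 gives the version with unit durations. ∎

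### G. Proof of Lemma 2

Call a nonfinal letter of $\langle x\rangle$ a *$c$-letter* or an *$o$-letter* according to the channel it records. All $c$-letters precede all $o$-letters, and ages are nonincreasing within each kind. Moves act on the word as follows.

- An execution deletes the first letter, which must be a $c$-letter.
- A delivery turns the first $o$-letter into a $c$-letter of age 0.
- An occurrence ages all nonfinal letters. The command in the first letter determines whether it is sensed. If it is, the final letter becomes an $o$-letter of age 0, and a new final letter is appended.

Fix an embedding of $\langle x\rangle$ in $\langle x'\rangle$, and call the letters in its image *matched*. The two final letters correspond.

An execution in $x$ needs no move in $x'$. For a delivery, make deliveries in $x'$ up to and including the image of the affected letter. No other matched letter changes.

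For an occurrence, first delete all letters before the first matched letter, using deliveries and executions. The same command is now in effect in both configurations. Next deliver all $o$-letters before the first matched $o$-letter, or all $o$-letters if none is matched. No matched letter changes in either step.

If an $o$-letter remains, the first one is matched and is oldest. If a $c$-letter is present, the first letter of the word is a matched $c$-letter and is oldest. The age bounds that permit the occurrence in $x$ therefore permit it here. It is sensed in both configurations or in neither, and it preserves the embedding. ∎

### H. Proof of Theorem 4

A well-quasi-order (wqo) is a quasi-order in which every infinite sequence has an element below a later one. We use three known facts.

- Finite words over a wqo form a wqo under embedding [16].
- A downward-closed subset of a wqo is a finite union of *ideals*, that is, nonempty directed downward-closed sets [17].
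- Suppose a transition system has a decidable wqo in which a larger state can match each move of a smaller one by a sequence of moves. Suppose also that, from any state $s$, one can compute a finite basis of the upward closure of the predecessors of $\{s':s'\ge s\}$. Then it is decidable whether some $s'\ge s$ is reachable [18].

*Finite-state solutions.* The words $\langle x\rangle$ are over a finite alphabet, so $\preceq$ is a wqo. Write $I\sqsubseteq I'$ if each element of $I$ is below some element of $I'$. Listing finite sets as words shows that $\sqsubseteq$ is a wqo on information states.

By Lemma 2, $\mathrm{Post}(\cdot,\sigma,\gamma)$ is monotone for $\sqsubseteq$. Safety is inherited downward. The downward closure of $W$ is therefore safe and satisfies (1), so it equals $W$. Write $W=U_1\cup\dots\cup U_n$ with ideals $U_i$.

For every $i$ and $\sigma$, there are $\gamma\in\Gamma$ and $j$ such that
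$$\mathrm{Post}(I,\sigma,\gamma)\in U_j\quad\text{for all }I\in U_i.\tag{6}$$
Otherwise, choose a counterexample in $U_i$ for each of the finitely many pairs $(\gamma,j)$, and let $I\in U_i$ lie above all of them. By monotonicity, $\mathrm{Post}(I,\sigma,\gamma)$ lies in no $U_j$ for any $\gamma\in\Gamma$. This contradicts (1).

On a positive instance, Proposition 1 gives $\gamma\in\Gamma_0$ and an ideal containing $I_\gamma$. Start there, and use (6) to choose each next command and ideal. This defines an admissible finite-state SAP $f$. By induction, $I_f(w)$ belongs to the current ideal, so $f$ is valid.

*Decidability.* Let $W_0$ be the family of safe information states, and put
$$W_{h+1}=\{I\in W_0:(\forall\sigma\in\Sigma_o)(\exists\gamma\in\Gamma)\ \mathrm{Post}(I,\sigma,\gamma)\in W_h\}.$$
These families decrease, and membership in each is decidable. Since $\Gamma$ is finite, their intersection satisfies (1) and equals $W$. Since $\Gamma_0$ is finite, an instance is negative exactly when some $W_h$ contains no $I_\gamma$ with $\gamma\in\Gamma_0$. Negative instances can thus be recognized.

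To recognize positive instances, enumerate admissible Moore machines and test each for validity as follows. Consider triples of two configurations and a machine state. A move is either a silent move in one configuration, or a sensed occurrence of the same event in both. The latter updates the machine and appends its output. The SAP is invalid exactly when a triple whose plant states form a pair in $\mathcal T^*$ is reachable.

Order the triples by $\preceq$ on configurations and equality on machine states. This is a decidable wqo, and Lemma 2 supplies the matching of moves. The target set is upward closed, with a finite basis given by words of length one.

Suppose one move takes a triple above a given triple $s$. In each of its two words, retain only the letters needed to embed $s$ after the move, the first letter, the first $o$-letter, and the final letter. The same move remains possible and still leads above $s$. Minimal predecessors thus have words at most three letters longer than those of $s$, and can be found by enumeration. By [18], validity is decidable.

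Running the two recognition procedures in parallel decides both problems, and produces a finite-state solution when one exists.

*Hardness.* A lossy channel system with one initially empty channel is a finite automaton whose transitions write $(!a)$ or read $(?a)$ a message. A state is reachable if some path to it admits a strictly increasing map from its reads to earlier writes of the same messages. This reachability problem is $\mathbf F_{\omega^\omega}$-complete, and that class is closed under complement [19], [20].

Given such a system, let $A$ consist of its messages and a separator $\#$. Let $C_b=\{b\}\times(A\cup\{\bot\})$, $\eta=0$, and $N=|C|$. A checker as in Appendix D defeats every strategy except
$$\pi(a_1\cdots a_j)=(j\bmod2,\ a_j),\qquad a_0=\bot.$$

The rest of the probe automaton is a copy of the channel system. Replace $!a$ by the labels $a\,\#$, and $?a$ by the probes $(1,a)\,(0,\#)$. Add a $\tau$-transition from the target state to $\mathit{bad}$. All times in this copy are zero, so the deadlines in P2 always hold.

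On a $\pi$-consistent path, the index of a probe $(1,a)$ identifies an earlier write of $a$. These odd indices strictly increase, because even indices lie between them. Conversely, a matching of reads to writes gives each pair of probes consistent indices $i,i+1$.

Thus a winning strategy exists exactly when the target state is unreachable. Proposition 2 completes a polynomial-time reduction to Problem 1, and to Problem 2 with $k=|\Sigma_o|-1$. ∎
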